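# Kernel Bayesian Inference with No-Regret Posterior Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior regularization pulls an estimated posterior towards side information. Such information is usually accurate for some posterior expectations and misleading for others, and a scalar regularization constant cannot separate the two. We replace the constant by operators learned from the data. The resulting posterior is a genuine probability distribution. It predicts *every* function of the state as well as whichever of $M$ sources is best *for that function*, up to an additive term of the order of the kernel's information gain plus $\log M$. The guarantee is an inequality between error covariance operators, and it holds on every data sequence. We prove that it is optimal up to universal constants for every nondegenerate kernel. For $K$ states and $n$ rounds, the optimal regret over all bounded functions has order $\min\{n,\ K\log(1+n/K)+\log M\}$ and is attained in polynomial time. Convex constraints that the true posterior satisfies can be enforced exactly at the same cost.

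## 1 Introduction

Kernel Bayes' rule [2] represents a posterior distribution by one element of a reproducing kernel Hilbert space (RKHS), from which posterior expectations are read off as inner products. Building on [3], Song, Zhu and Ren [1] obtained this element by a weighted vector-valued regression. They could then add penalties that act on the whole posterior, whereas earlier posterior regularization acts on chosen moments [4, 5]. They called the method kRegBayes.

The consistency theorem of [1] and the rates of Xu et al. [6] concern the estimator without these penalties. They do not say whether side information can be used so that it helps where it is right and does no harm where it is wrong. This question has to be asked for each expectation separately, because a source may know the distance of a camera and be mistaken about its angle. The exact posterior is the best predictor of all functions of the state at once. The regression objective controls only a sum of their errors.

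We answer the question by keeping the whole error covariance operator as the objective. Our contributions are as follows.

- **An operator inequality.** We give a version of kRegBayes whose error operator is dominated by that of every source, up to a ridge term and a small number of rank-one terms (Theorem 1). No independence, mixing or smoothness is assumed.
- **Optimality for each kernel.** Matching lower bounds determine the minimax regret up to universal constants (Theorem 2).
- **Bayesian consequences.** We obtain oracle inequalities for the distance to the true posterior, under a change of prior and under exact convex constraints (Theorem 3 and Corollary 1).

The closest earlier result is due to Chernov and Vovk [7]. They compete with $M$ experts under $L$ mixable losses simultaneously, with regret $O(\log ML)$. Covering all bounded functions of $K$ states in this way takes exponentially many losses. Kernel defensive forecasting and its extensions handle infinite families of tests efficiently, with guarantees of order $\sqrt n$ [10, 11]. Faster simultaneous rates for families of proper losses are obtained in [12] by exponential weighting of tests. Log-determinant bounds are classical for a single squared loss [8], including the Brier loss of probability forecasts [9]. Matrix quadratic risk has been studied for Gaussian means [13].

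Our potential combines the supermartingale method of [7] with Gaussian mixtures, as in [8, 16]. The new difficulty is that the regret is an indefinite quadratic form, so its Gaussian mixture diverges. We prevent this with a step adapted from Wynn's construction of optimal designs [14].

## 2 Preliminaries

### 2.1 Kernel embeddings

Let the observation space $\mathcal X$ and the state space $\mathcal Y$ be compact metric spaces. They carry continuous kernels with RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ and feature maps $\phi,\psi$. The embedding of a probability measure $p$ on $\mathcal Y$ is $\mu=\int\psi\,dp$, so that $\langle h,\mu\rangle=\int h\,dp$. We call $h$ a *query*.

The set $\mathcal P$ of all such embeddings is the closed convex hull of $\psi(\mathcal Y)$, and it is compact. We write $u^{\otimes2}$ for the operator $h\mapsto\langle u,h\rangle u$, and $A\preceq B$ when $B-A$ is positive semidefinite.

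### 2.2 Regularized kernel Bayesian inference

The estimator of [1] minimizes

$$\sum_i\beta_i^+\|\psi(y_i)-\mu(x_i)\|^2+\lambda\|\mu\|^2+\delta\sum_i\|\mu(x_i')-s_i\|^2. \tag{1}$$

The thresholded weights $\beta_i^+\ge0$ convert the training distribution of the states to the prior $\pi$. The embeddings $s_i$ carry the side information.

The first sum in (1) is the trace of $\sum_i\beta_i^+(\psi(y_i)-\mu(x_i))^{\otimes2}$. The true posterior embedding $\mu^\pi$ minimizes the population version of this whole operator, since

$$\mathbb E(\psi(Y)-\mu(X))^{\otimes2}=\mathbb E(\psi(Y)-\mu^\pi(X))^{\otimes2}+\mathbb E(\mu(X)-\mu^\pi(X))^{\otimes2}.$$

We seek a finite-sample counterpart of this property.

### 2.3 Information gain

Fix a Hilbert space $\mathcal H\supseteq\mathcal H_{\mathcal Y}$ and a compact convex set $\mathcal D$ with $\mathcal P\subseteq\mathcal D\subset\mathcal H$. The side information will lie in $\mathcal D$. The default is $\mathcal H=\mathcal H_{\mathcal Y}$ and $\mathcal D=\mathcal P$. A larger $\mathcal D$ accommodates signed estimates, such as those of kernel Bayes' rule.

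The set $U=\mathcal D-\mathcal D$ is compact, convex and symmetric. Define

$$\operatorname{osc}(h)=\max_{u\in U}\langle h,u\rangle,\qquad \gamma_n(\lambda)=\max_{u_1,\dots,u_n\in U}\log\det\Big(I+\lambda^{-1}\sum_{t=1}^n u_t^{\otimes2}\Big).$$

By default, $\operatorname{osc}(h)=\max h-\min h$, and $\gamma_n$ is a centered form of the maximum information gain of [15]. All determinants below are of finite-rank perturbations of the identity.

For positive semidefinite $P,Q$ of finite rank,

$$\log\det(I+P+Q)\le\log\det(I+P)+\log\det(I+Q). \tag{2}$$

Thus $\gamma_n$ is nondecreasing and subadditive in $n$. Also $\gamma_n(\lambda)=o(n)$. Indeed, for each $\varepsilon>0$ the set $U$ lies within $\varepsilon$ of a finite-dimensional subspace, and (2) then gives $\gamma_n(\lambda)\le O_\varepsilon(\log n)+2n\varepsilon^2/\lambda$.

## 3 Posterior regularization as an operator-valued problem

We process the training data sequentially. In round $t$ the learner sees *supervisors* $s_{1,t},\dots,s_{M,t}\in\mathcal D$ and a nonempty closed convex constraint set $\mathcal C_t\subseteq\mathcal P$. It outputs $\mu_t\in\mathcal C_t$. Then the state $y_t$ and a weight $\beta_t\in[0,1]$ are revealed.

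One supervisor may be the unregularized posterior estimate. Supervisors may depend arbitrarily on the observations and on earlier outputs, as they do in filtering. The weight may depend on $y_t$, as it does in (1).

Define the error operators and the regret on a query $h$ by

$$\widehat S_n=\sum_{t\le n}\beta_t(\psi(y_t)-\mu_t)^{\otimes2},\qquad S_{j,n}=\sum_{t\le n}\beta_t(\psi(y_t)-s_{j,t})^{\otimes2},$$

$$\operatorname{Reg}_{j,n}(h)=\langle h,(\widehat S_n-S_{j,n})h\rangle .$$

This is the learner's weighted squared error in predicting $h(y_t)$, minus that of supervisor $j$.

### 3.1 Scalar regularization is insufficient

At a single observation, scalar quadratic penalties produce a mixture of their targets. Kullback–Leibler penalties produce a normalized geometric mean. Neither form can have small regret.

**Proposition 1 (Proof in Appendix).** On four states there are two supervisors and two $\{0,1\}$-valued queries with the following property. Suppose each output has the form $a_ts_{1,t}+(1-a_t)s_{2,t}$, or is the probability vector proportional to $s_{1,t}^{a_t}s_{2,t}^{b_t}$. Then one of the regrets is at least $3n/16$, even if the real numbers $a_t,b_t$ are chosen with hindsight.

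### 3.2 The operator regularization

Fix $\lambda>0$. For each supervisor keep an operator $A_j$, initially $\lambda I$, and a counter $m_j$, initially $0$. At all times put

$$w_j=\frac1M\,(6/5)^{m_j/2}\det(A_j/\lambda)^{-1/2}. \tag{3}$$

Round $t$ consists of three steps.

1. **Pad.** For each $j$, while some $u\in U$ has $\langle u,A_j^{-1}u\rangle>1/5$, add $u^{\otimes2}$ to $A_j$ and increase $m_j$ by one.
2. **Regularize.** Output
$$\mu_t=\operatorname*{arg\,min}_{\mu\in\mathcal C_t}\ \sum_{j=1}^M w_j\big\langle \mu-s_{j,t},\,A_j^{-1}(\mu-s_{j,t})\big\rangle. \tag{4}$$
3. **Update.** Add $\beta_t\big[(\psi(y_t)-s_{j,t})^{\otimes2}-(\psi(y_t)-\mu_t)^{\otimes2}\big]$ to each $A_j$.

The objective (4) is the last term of (1) with $\delta$ replaced by the operators $w_jA_j^{-1}$. These grow in the directions in which supervisor $j$ has outperformed the learner.

In finite dimension and without padding, $\det(A_j/\lambda)^{-1/2}$ is the average of $\exp(\operatorname{Reg}_{j,n}(h)/2)$ over $h\sim\mathcal N(0,\lambda^{-1}I)$. This average becomes infinite as soon as one query has regret exceeding $\lambda\|h\|^2$. Padding prevents the blow-up by charging the supervisor an imaginary mistake $u$. The main theorem says that few such mistakes are needed.

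**Theorem 1 (Proof in Appendix).** Suppose $\psi(y_t)\in\mathcal C_t$ for all $t$, as is the case when $\mathcal C_t=\mathcal P$. For every data sequence, every $n$ and every $j$, there are vectors $u_1,\dots,u_m\in U$ such that

$$\widehat S_n\preceq S_{j,n}+\lambda I+\sum_{i=1}^m u_i^{\otimes2},\qquad m\le11\big(\gamma_n(\lambda)+\log M\big). \tag{5}$$

In particular, simultaneously for all $h\in\mathcal H$,

$$\operatorname{Reg}_{j,n}(h)\le\lambda\|h\|^2+11\operatorname{osc}(h)^2\big(\gamma_n(\lambda)+\log M\big). \tag{6}$$

The supervisor's error enters with coefficient one. The complexity term is multiplied by the squared range of the query, which can be much smaller than its squared RKHS norm.

### 3.3 Optimality

Take $\mathcal D=\mathcal C_t=\mathcal P$ and $\beta_t=1$. For a class $\mathcal T$ of queries, let

$$V_n(\mathcal T,M)=\inf_{\text{rules}}\ \sup_{\text{sequences}}\ \max_{j\le M}\ \sup_{h\in\mathcal T}\operatorname{Reg}_{j,n}(h).$$

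It suffices to consider deterministic rules, because replacing a random output by its mean does not increase any expected squared error. Below, $\asymp$ means equality up to universal constant factors.

**Theorem 2 (Proof in Appendix).** Let $M\ge2$.

(a) Take any continuous kernel for which $\psi(\mathcal Y)$ is not contained in a line, scaled so that $\mathcal P$ has diameter one. Let $\mathcal T$ be the unit ball of $\mathcal H_{\mathcal Y}$. There is an $n_0$, depending only on the kernel, such that for $n\ge n_0$,

$$V_n(\mathcal T,M)\asymp\min\{n,\ \Gamma_n+\log M\},\qquad \Gamma_n=\inf_{\lambda>0}\{\lambda+\gamma_n(\lambda)\}.$$

(b) Let $|\mathcal Y|=K\ge3$, and let $\mathcal T$ consist of all functions $\mathcal Y\to[-1/2,1/2]$. For every $n\ge1$,

$$V_n(\mathcal T,M)\asymp\min\{n,\ K\log(1+n/K)+\log M\}.$$

Both lower bounds also hold for rules whose outputs are arbitrary signed embeddings.

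For one query fixed in advance, regret $O(\log M)$ is attainable [8]. Hence $\Gamma_n$ is the cost of answering all queries with a single posterior, and it is already incurred with two supervisors.

### 3.4 Computing the estimator

**Proposition 2 (Proof in Appendix).** Let $\mathcal D=\mathcal C_t=\mathcal P$, and fix the horizon $n$.

(a) If $|\mathcal Y|=K$, the bounds (5) and (6) at time $n$, with $1+\log M$ in place of $\log M$, are attained with $\operatorname{poly}(K,M,n)$ arithmetic operations and square roots.

(b) For general $\mathcal Y$, suppose that $\mathcal P$ has diameter one, $\lambda\ge11$, and the supervisors are finitely supported. Then

$$\operatorname{Reg}_{j,n}(h)\le\big(\lambda+11\gamma_n(\lambda)+22\log M+22\big)\|h\|^2$$

is attained with polynomially many such operations, kernel evaluations, and calls to a routine that maximizes a finite kernel expansion over $\mathcal Y$.

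Part (b) has the optimal order of Theorem 2(a). When the kernel is constant on the diagonal, the routine solves the same problem as the decoding step of [1].

## 4 Kernel Bayesian inference with constraints

Bayesian domain knowledge usually restricts the posterior, without restricting each realized state. Moment constraints and balls around a reference embedding are examples. The same algorithm handles them.

Let the data be random, and let $\mathcal F_t$ contain everything known when $\mu_t$ is chosen. Let $\mu_t^*\in\mathcal P$ be $\mathcal F_t$-measurable and satisfy

$$\mathbb E\big[\beta_t(\psi(y_t)-\mu_t^*)\mid\mathcal F_t\big]=0. \tag{7}$$

For $\beta_t=1$ this is the embedding of the true conditional law of the state. We assume that supervisors, constraints and padding vectors are chosen measurably.

**Theorem 3 (Proof in Appendix).** Suppose $\mu_t^*\in\mathcal C_t$ for all $t$. Fix $\alpha\in(0,1/2)$ and $\theta\in(0,1/4]$, and set

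$$\Delta_n(h)=\lambda\|h\|^2+11\operatorname{osc}(h)^2\big(\gamma_n(\lambda)+\log(M/\alpha)\big).$$

With probability at least $1-2\alpha$, simultaneously for all $n$, $j$ and $h$, we have $\operatorname{Reg}_{j,n}(h)\le\Delta_n(h)$ and

$$\sum_{t\le n}\beta_t\langle h,\mu_t-\mu_t^*\rangle^2\le(1+8\theta)\sum_{t\le n}\beta_t\langle h,s_{j,t}-\mu_t^*\rangle^2+\frac{9\Delta_n(h)}{\theta}. \tag{8}$$

We now return to the setting of (1). Let $(x_t,y_t)$ be i.i.d. with law $p$. Let $\beta_t=\beta(y_t)$ for a fixed function $\beta:\mathcal Y\to[0,1]$ with mean $\bar\beta>0$. It represents the prior $\pi(dy)=\beta(y)p(dy)/\bar\beta$. If $\beta$ is a rescaled, thresholded estimate computed from independent data, the result below concerns the prior that this estimate represents.

Suppose we are given side information $\nu_j:\mathcal X\to\mathcal P$ and closed convex sets $\mathcal C(x)\subseteq\mathcal P$ containing $\mu^\pi(x)$. Regression on the observation can be built into the supervisors. Let $\mathcal D_{\mathcal X}$ be the closed convex hull of $\{0\}\cup\phi(\mathcal X)$, and take

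$$\mathcal H=\mathcal H_{\mathcal Y}\oplus\mathcal H_{\mathcal X},\qquad \mathcal D=\mathcal P\times\mathcal D_{\mathcal X},\qquad s_{j,t}=(\nu_j(x_t),\phi(x_t)),\qquad \mathcal C_t=\mathcal C(x_t).$$

Let $\mu_t(x)$ be the output that round $t$ would give at observation $x$, and put $\widehat\mu=n^{-1}\sum_{t\le n}\mu_t$. Write $\gamma_n^{\mathcal Y}$ and $\gamma_n^{\mathcal X}$ for the information gains of $\mathcal P$ and $\mathcal D_{\mathcal X}$ at $\lambda$. Write $\|\cdot\|_\pi$ for the $L^2$ norm under the law of $X$ induced by the prior $\pi$.

**Corollary 1 (Proof in Appendix).** We have $\widehat\mu(x)\in\mathcal C(x)$ for every $x$. For all $j$, $h\in\mathcal H_{\mathcal Y}$ and $g\in\mathcal H_{\mathcal X}$,

$$\begin{aligned}\mathbb E\|\langle h,\widehat\mu-\mu^\pi\rangle\|_\pi^2\le{}&\|\langle h,\nu_j-\mu^\pi\rangle+g\|_\pi^2+\frac{\lambda(\|h\|^2+\|g\|^2)}{\bar\beta n}\\&+\frac{11(\operatorname{osc}(h)+2\|g\|_\infty)^2\,(\gamma_n^{\mathcal Y}+\gamma_n^{\mathcal X}+\log M+1)}{\bar\beta n}.\end{aligned}$$

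Each query is thus compared with its own best supervisor and its own best kernel correction of that supervisor. No range condition on covariance operators is needed.

## 5 Examples

**Finite state spaces.** Use $\psi(y)=e_y\in\mathbb R^K$ and $\lambda=1$. Then $\|u\|^2\le2$ on $U$, so $\gamma_n(1)\le K\log(1+2n/K)$.

Consider any other kernel on these states whose features have diameter at most one. Translate its features so that one of them is zero, and let $Q$ be their Gram matrix. Then $\operatorname{tr}Q\le K$ and $\langle u,Qu\rangle\le1$ on $U$. Taking the trace of (5) against $Q$ bounds the regret in that kernel's regression loss by

$$K+11\big(K\log(1+2n/K)+\log M\big).$$

One run of the algorithm therefore serves every choice of the state kernel.

**Gaussian kernels.** The determinant defining $\gamma_n$ is convex in each $u_t$, so it is maximized at differences $\psi(y_t)-\psi(y_t')$. By (2), $\gamma_n(2)$ is at most twice the largest value of $\log\det(I+G)$ over $n$-point Gram matrices $G$. For a Gaussian kernel on $[0,1]^q$, that value is $O((\log n)^{q+1})$ [15, Theorem 5]. The regret over the unit ball is then $O((\log n)^{q+1}+\log M)$.

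**Camera position recovery.** The supervision described in [1] has roughly the right radius, but it advances the angle by $0.4$ while the stated dynamics advance it by $0.2$. Theorem 3 covers partially correct supervision of this kind, including its dependence on earlier estimates.

It also shows a benefit of regularizing the whole distribution. Suppose one supervisor is accurate for $h_1$ and another for $h_2$. By (8) and the triangle inequality, the output is accurate for $h_1+h_2$, even if neither supervisor is.

## 6 Conclusions

Distribution-level regularization can exploit side information separately for every posterior expectation while returning one probability distribution. The unavoidable cost is the kernel quantity $\Gamma_n$ plus the logarithm of the number of sources.

The method needs states to be revealed during training, as kernel Bayes' rule does. Our optimality statements concern cumulative regret. We do not claim that the batch bound of Corollary 1 is sharp.

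## A Appendix

### A.1 Two lemmas

The first lemma analyzes Steps 1 and 3 independently of how the output is chosen.

**Lemma 1.** Let $e_t$, $d_{j,t}$ and $e_t-d_{j,t}$ belong to $U$. Starting from $A_j=\lambda I$ and $m_j=0$, perform Step 1 in each round and then add $(e_t-d_{j,t})^{\otimes2}-e_t^{\otimes2}$ to $A_j$. Let $\Phi_t$ be the value of $\sum_jw_j$ at the end of round $t$, so that $\Phi_0=1$. Put $\Phi_n^*=\max_{0\le t\le n}\Phi_t$.

Then every $A_j$ remains positive definite, Step 1 terminates, and the following hold.

(a) The values of $w_j$ and $A_j$ just after Step 1 of round $t$ satisfy $\sum_jw_j\le\Phi_{t-1}$ and

$$\Phi_t\le\Phi_{t-1}+\sum_jw_j\langle d_{j,t},A_j^{-1}e_t\rangle.$$

(b) For all $n$ and $j$ there are $m\le11(\gamma_n(\lambda)+\log(M\Phi_n^*))$ vectors $u_i\in U$ with

$$\sum_{t\le n}\big[e_t^{\otimes2}-(e_t-d_{j,t})^{\otimes2}\big]\preceq\lambda I+\sum_{i\le m}u_i^{\otimes2}.$$

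*Proof.* A padding step preserves positivity and multiplies the determinant by $1+\langle u,A_j^{-1}u\rangle>6/5$. By (3), it decreases $w_j$.

For an update, drop the indices and put

$$a=\langle e,A^{-1}e\rangle,\qquad b=\langle d,A^{-1}e\rangle,\qquad c=\langle d,A^{-1}d\rangle.$$

After padding, $a,c\le1/5$. Hence $b^2\le ac$ and $|b|\le1/5$. Since $a<1$, the operator $A-e^{\otimes2}$ is positive definite, and so is the updated operator. By the determinant formula for a rank-two perturbation, the determinant is multiplied by

$$\rho=(1-a)(1+a-2b+c)+(a-b)^2=(1-b)^2+c(1-a).$$

Consequently,

$$\rho(1+b)^2=(1-b^2)^2+c(1-a)(1+b)^2\ge1-\tfrac25c+\big(\tfrac45\big)^3c\ge1.$$

The weight is therefore multiplied by $\rho^{-1/2}\le1+b$. Summing over $j$ proves (a).

At any moment in the first $n$ rounds, $A_j$ is dominated by $\lambda I$ plus a sum of at most $n+m_j$ operators $u^{\otimes2}$ with $u\in U$. Thus (3) gives

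$$m_j\log(6/5)\le\gamma_{n+m_j}(\lambda)+2\log(Mw_j). \tag{9}$$

Padding decreases $w_j$, and $\gamma_N(\lambda)=o(N)$, so Step 1 terminates. Whenever $m_j\le n$, we can use $\gamma_{2n}\le2\gamma_n$ and $2/\log(6/5)<11$ in (9) to obtain

$$m_j\le11\big(\gamma_n(\lambda)+\log(M\Phi_n^*)\big). \tag{10}$$

If $m_j\le n$ at the end of round $n$, take the $u_i$ to be the padding vectors. The inequality in (b) is then the statement $A_j\succeq0$. Otherwise, apply (10) at the moment when $m_j=n$. It shows that $m=n$ is allowed in (b), and we take $u_t=e_t$. ∎

The second lemma shows that a rule which competes with two supervisors implicitly solves a regression problem. Its two conclusions use the offset Rademacher argument of [17] and the information-theoretic argument of [18]. Letting the query depend on the hard instance is a device also used in [20].

Fix states $y_+,y_-$ and put $o=(\psi(y_+)+\psi(y_-))/2$. Suppose we have:

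- a query $h_0$ with $h_0(y_+)-h_0(y_-)=1$;
- vectors $v_1,\dots,v_n$ with $o+v_t\in\mathcal P$ and $\langle h_0,v_t\rangle=0$;
- a symmetric set $\mathcal G$ of queries with $g(y_+)=g(y_-)$ and $|\langle g,v_t\rangle|\le1/4$.

Let $F=\{(\langle g,v_t\rangle)_{t\le n}:g\in\mathcal G\}\subset\mathbb R^n$, and write $|\cdot|$ for the Euclidean norm.

**Lemma 2.** Suppose a deterministic rule has regret at most $V$ against both $s_{1,t}=o$ and $s_{2,t}=o+v_t$. Suppose this holds for every state sequence in $\{y_+,y_-\}^n$ and for all queries $g$ and $h_0+g$ with $g\in\mathcal G$. Put $\ell=90(V+1)$. Then:

(a) For independent uniform signs $\epsilon_t$, we have $\mathbb E\sup_{f\in F}(\langle\epsilon,f\rangle-|f|^2)\le2V$.

(b) Any subset of $F$ with pairwise distances at least $\sqrt\ell$ has at most $e^{\ell/2}$ points.

*Proof.* Put $\xi_t=\langle h_0,\psi(y_t)-o\rangle\in\{\pm1/2\}$ and $a_t=\langle h_0,\mu_t-o\rangle$. For $g\in\mathcal G$, put $b_t=\langle g,\mu_t-o\rangle$ and $f_t=\langle g,v_t\rangle$. Both $a_t$ and $b_t$ are functions of $\xi_1,\dots,\xi_{t-1}$, and $a_t$ does not depend on $g$.

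Apply the regret bound to $h_0+g$ with supervisor 2, and to $h_0-g$ and $g$ with supervisor 1. This gives

$$|\xi-a-b|^2\le|\xi-f|^2+V,\qquad |\xi-a+b|^2\le|\xi|^2+V,\qquad |b|^2\le V. \tag{11}$$

For (a), let $\xi=\epsilon/2$ and add the first two inequalities. We obtain

$$\langle\epsilon,f\rangle-|f|^2\le2V+2|\xi|^2-2|\xi-a|^2.$$

The right side does not depend on $f$, and its mean is $2V-2\mathbb E|a|^2\le2V$.

For (b), let $P_f$ make the $\xi_t$ independent with means $f_t$. Taking expectations in the first inequality of (11) gives $\mathbb E_f|a+b-f|^2\le V$. Together with the third inequality, this yields $\mathbb E_f|a-f|^2\le4V$.

Clip $a_t$ to $[-1/4,1/4]$, which does not increase this error. Let $Q$ be the law of $\xi$ whose conditional means are the clipped values. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. The chain rule therefore gives

$$\mathrm{KL}(P_f\|Q)\le\tfrac{16}3\cdot4V\le22V\qquad\text{for all }f\in F.$$

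Suppose $F$ contains $N=\lfloor e^{\ell/2}/2\rfloor\ge e^{\ell/2}/4$ points at pairwise distances at least $\sqrt\ell$. Decode $\xi$ to the nearest of them. By Hoeffding's inequality,

$$P_f\big(|\xi-f'|\le|\xi-f|\big)\le e^{-|f-f'|^2/2}.$$

Each point is thus decoded correctly with probability at least $1/2$. The decoding regions are disjoint, so one of them has $Q$-probability at most $1/N$. For the corresponding $f$, the data-processing inequality gives

$$22V\ge\tfrac12\log N-\log2\ge\ell/4-2\log2.$$

This contradicts $\ell=90(V+1)$. ∎

### A.2 Proofs

**Proof of Proposition 1.** Let $\mathcal Y=\{0,1\}^2$ and $\beta_t=1$, and let the queries $h_1,h_2$ be the two coordinates. Supervisor 1 is the product measure that gives probability $3/4$ to the true first bit and $1/4$ to the true second bit. For supervisor 2 these probabilities are exchanged.

Let $p_1,p_2$ be the masses that the output gives to the two true bits. For a mixture, $p_1+p_2=1$. For the geometric form, the two odds are $3^{a_t-b_t}$ and $3^{b_t-a_t}$, so again $p_1+p_2=1$. Hence $(1-p_1)^2+(1-p_2)^2\ge1/2$.

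Supervisor $j$ has squared error $1/16$ on $h_j$ in each round. It follows that $\operatorname{Reg}_{1,n}(h_1)+\operatorname{Reg}_{2,n}(h_2)\ge3n/8$. ∎

**Proof of Theorem 1.** The algorithm is the procedure of Lemma 1 with

$$e_t=\sqrt{\beta_t}\,(\psi(y_t)-\mu_t),\qquad d_{j,t}=\sqrt{\beta_t}\,(s_{j,t}-\mu_t).$$

These vectors and their differences lie in $U$. Put $r_t=\sum_jw_jA_j^{-1}(s_{j,t}-\mu_t)$, using the values after Step 1. Lemma 1(a) and first-order optimality in (4) give

$$\Phi_t\le\Phi_{t-1}+\beta_t\langle r_t,\psi(y_t)-\mu_t\rangle,\qquad \langle r_t,z-\mu_t\rangle\le0\quad\text{for all }z\in\mathcal C_t. \tag{12}$$

Since $\psi(y_t)\in\mathcal C_t$ and $\beta_t\ge0$, the potential never increases. Thus $\Phi_n^*=1$, and Lemma 1(b) is (5). Evaluating (5) at $h$ gives (6). ∎

**Proof of Theorem 2.**

*Step 1: upper bounds.* In both parts $\operatorname{osc}(h)\le1$, so any rule with outputs in $\mathcal P$ has regret at most $n$. In (a), optimize (6) over $\lambda$. In (b), use $\psi(y)=e_y$ and $\lambda=1$, so that (6) is at most

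$$K/4+11\big(K\log(1+2n/K)+\log M\big).$$

This has the stated order when $n\ge K$. When $n<K$, the bound $n$ has the stated order.

For the lower bounds, fix a rule with worst-case regret $R$ over $\mathcal T$. In (a), choose $y_\pm$ attaining the diameter, and let $h_0$ be the unit vector $\psi(y_+)-\psi(y_-)$. In (b), choose any two states, and let $h_0$ equal $\pm1/2$ at $y_\pm$ and zero elsewhere. In both cases $h_0\in\mathcal T$.

*Step 2: the number of supervisors.* Let $k=\min\{n,\lfloor\log_2M\rfloor\}$. In the first $k$ rounds, draw the states independently and uniformly from $\{y_+,y_-\}$. Let the supervisors predict all $2^k$ possible sequences by point masses. In later rounds, let the state be $y_+$ and every supervisor be $\psi(y_+)$.

One supervisor makes no error, while the rule has expected loss at least $k/4$ on $h_0$. Hence

$$R\ge\tfrac14\min\{n,\lfloor\log_2M\rfloor\}\ge\tfrac14. \tag{13}$$

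In the remaining steps we use two supervisors, and any others duplicate them.

*Step 3: a determinant bound for part (a).* Call $v$ admissible if $v\perp h_0$, $\|v\|\le1/2$ and $o+v\in\mathcal P$. Take admissible $v_1,\dots,v_n$, and let their Gram matrix $G$ have eigenvalues $\sigma_i$.

Let $\mathcal G=\{g\perp h_0:\|g\|\le1/2\}$. Regret is homogeneous of degree two in the query, so Lemma 2 applies with $V=2R$. The set $F$ is the ellipsoid $\{G^{1/2}z:|z|\le1/2\}$. Put $\ell=90(V+1)$ and $\tau=16\ell$. We claim that

$$\log\det(I+G/\tau)\le4\tau. \tag{14}$$

We treat small and large eigenvalues separately. Compare the analysis of Gaussian coding over ellipsoids in [19].

Let $\Pi$ be the spectral projection of $G$ onto eigenvalues at most $\tau$, and put $\omega=\Pi G^{1/2}\epsilon$. In Lemma 2(a) choose $z=\omega/(2|\omega|)$, or $z=0$ if $\omega=0$. Then $\langle\epsilon,f\rangle=|\omega|/2$ and $|f|^2\le\tau/4$. Therefore $\mathbb E|\omega|\le4V+\tau/2\le\tau$.

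Expanding the fourth moment of a Rademacher sum gives $\mathbb E|\omega|^4\le3(\mathbb E|\omega|^2)^2$. Hölder's inequality then gives $\mathbb E|\omega|^2\le3(\mathbb E|\omega|)^2$. Thus

$$\sum_{\sigma_i\le\tau}\log(1+\sigma_i/\tau)\le\mathbb E|\omega|^2/\tau\le3\tau.$$

Next consider the section of $F$ spanned by the eigenvectors with $\sigma_i>\tau$. Its semiaxes are $\sqrt{\sigma_i}/2$. Balls of radius $\sqrt\ell$ around a maximal $\sqrt\ell$-separated subset cover this section. Comparing volumes, the subset has at least $\prod_{\sigma_i>\tau}\sqrt{4\sigma_i/\tau}$ points. By Lemma 2(b),

$$\sum_{\sigma_i>\tau}\log(1+\sigma_i/\tau)\le\sum_{\sigma_i>\tau}\log(4\sigma_i/\tau)\le\ell\le\tau.$$

This proves (14).

*Step 4: completing part (a).* Since $\operatorname{osc}(h_0)\le1$, the function $h_0$ attains its extreme values at $y_\pm$. Hence $|\langle z,h_0\rangle|\le1/2$ for $z\in\mathcal P-o$. Define

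$$v(z)=\tfrac12\big(z-\langle z,h_0\rangle h_0\big).$$

This vector is admissible, because $o+v(z)$ is the midpoint of $o+z$ and a point of the segment $[\psi(y_-),\psi(y_+)]$.

Every $u\in U$ can therefore be written as $2v-2v'+ch_0$, with $v,v'$ admissible and $|c|\le1$. By Cauchy–Schwarz,

$$u^{\otimes2}\preceq12v^{\otimes2}+12v'^{\otimes2}+3h_0^{\otimes2}.$$

Now (2) and (14) give $\gamma_n(12\tau)\le8\tau+\log(1+n)$.

As $\psi(\mathcal Y)$ is not contained in a line, there is an admissible $v_*\ne0$. Set $n_0=\lceil\|v_*\|^{-4}\rceil$. Applying (14) to $v_t\equiv v_*$ gives, for $n\ge n_0$,

$$\sqrt n\le n\|v_*\|^2\le\tau e^{4\tau}\le e^{5\tau}.$$

Thus $\log(1+n)\le11\tau$, and $\Gamma_n\le12\tau+\gamma_n(12\tau)\le31\tau$. Since $\tau=1440(2R+1)$, this and (13) prove (a).

*Step 5: part (b).* Choose $r=\min\{K-2,n\}$ states other than $y_\pm$, and let $z_t$ cycle through them. Take $v_t=(\psi(z_t)-o)/2$. Let $\mathcal G$ consist of the functions in $\mathcal T$ that vanish at $y_\pm$. Then $h_0+\mathcal G\subseteq\mathcal T$, so Lemma 2 applies with $V=R$.

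Each chosen state occurs at least $n/(2r)$ times. Hence $F$ contains an $r$-dimensional cube of side $\sqrt{n/(8r)}$. An $r$-dimensional ball of radius $\sqrt\ell$ has volume at most $(18\ell/r)^{r/2}$. Comparing volumes and using Lemma 2(b),

$$\big(n/(144\ell)\big)^{r/2}\le e^{\ell/2}.$$

With $x=\ell/r$, this gives $1+n/r\le1+144xe^x\le e^{145x}$. Therefore

$$90(R+1)=\ell\ge\frac r{145}\log(1+n/r).$$

For either value of $r$, we have $r\log(1+n/r)\ge\frac K3\log(1+n/K)$. Together with (13), this proves (b).

None of Steps 2–5 assumed that the outputs lie in $\mathcal P$. ∎

**Proof of Proposition 2.** We first replace Step 2 of the algorithm by Frank–Wolfe iterations. Let $J$ be the objective (4) divided by $\sum_jw_j$. After padding, $0\le J\le1/5$ on $\mathcal P$. Start at a point mass. While some state $y$ satisfies

$$\sum_jw_j\langle A_j^{-1}(s_{j,t}-\mu),\psi(y)-\mu\rangle>\frac1n\sum_jw_j,$$

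replace $\mu$ by $\mu+(\psi(y)-\mu)/n$.

Each replacement lowers $J$ by at least $2/n^2-1/(5n^2)$, so there are at most $n^2$ of them. Each test requires maximizing one finite kernel expansion. On termination, Lemma 1(a) gives $\Phi_t\le(1+1/n)\Phi_{t-1}$. Hence $\log\Phi_n^*\le1$.

For (a), the convex function $u\mapsto\langle u,A_j^{-1}u\rangle$ attains its maximum over $U$ at one of the $K^2$ vectors $\psi(y)-\psi(y')$. Both searches can thus be done by enumeration. If a counter reaches $n$, then (10) shows that the claimed bounds hold for any outputs in $\mathcal P$, and we stop updating. At most $Mn$ padding steps are therefore performed.

For (b), change the padding rule. While some unit vector $u$ has $\langle u,A_ju\rangle<5$, add $u^{\otimes2}$ to $A_j$ and increase $m_j$. By Cauchy–Schwarz, such a vector has $\langle u,A_j^{-1}u\rangle>1/5$. On termination $A_j\succeq5I$, so the proof of Lemma 1(a) is unchanged. By (2), inequality (9) is replaced by

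$$m_j\log(6/5)\le\gamma_n(\lambda)+m_j/\lambda+2\log M+2.$$

Since $\log(6/5)>2/11$ and $\lambda\ge11$, we get $m_j\le11\gamma_n(\lambda)+22\log M+22$. This is polynomial in size because $\gamma_n(\lambda)\le n/\lambda$. Positivity of $A_j$ gives $\operatorname{Reg}_{j,n}(h)\le(\lambda+m_j)\|h\|^2$.

Finally, $A_j-\lambda I$ is supported on the span of the features encountered so far, and the padding vectors can be taken in this span. All the linear algebra can therefore be carried out on Gram matrices of polynomial size. ∎

**Proof of Theorem 3.** By (7) and (12),

$$\mathbb E[\Phi_t\mid\mathcal F_t]\le\Phi_{t-1}+\mathbb E[\beta_t\mid\mathcal F_t]\,\langle r_t,\mu_t^*-\mu_t\rangle\le\Phi_{t-1}.$$

Thus $\Phi_t$ is a nonnegative supermartingale with $\Phi_0=1$. Ville's inequality gives

$$\mathbb P\big(\sup_t\Phi_t\ge1/\alpha'\big)\le\alpha'\qquad\text{for all }\alpha'\in(0,1]. \tag{15}$$

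By Lemma 1(b), with probability at least $1-\alpha$ we have $\operatorname{Reg}_{j,n}(h)\le\Delta_n(h)$ for all $n,j,h$.

For the analysis only, apply Lemma 1 a second time, with

$$e_t'=\tfrac12\sqrt{\beta_t}\,(\psi(y_t)-\mu_t^*),\qquad d_{j,t}'=\tfrac\theta2\sqrt{\beta_t}\,(\mu_t-s_{j,t}).$$

These vectors and their differences lie in $U$, since $U$ is convex and symmetric. By (7), the sum in Lemma 1(a) has conditional mean zero. The second potential therefore also satisfies (15).

For given $n,j,h$, define vectors in $\mathbb R^n$ by

$$\xi_t=\sqrt{\beta_t}\langle h,\psi(y_t)-\mu_t^*\rangle,\quad a_t=\sqrt{\beta_t}\langle h,\mu_t-\mu_t^*\rangle,\quad b_t=\sqrt{\beta_t}\langle h,s_{j,t}-\mu_t^*\rangle.$$

With probability at least $1-2\alpha$, the two applications of Lemma 1(b) give, for all $n,j,h$,

$$|a|^2-|b|^2-2\langle\xi,a-b\rangle\le\Delta_n(h),\qquad 2\langle\xi,a-b\rangle\le\theta|a-b|^2+4\Delta_n(h)/\theta.$$

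Adding these and using $|a-b|^2\le2|a|^2+2|b|^2$, we obtain

$$(1-2\theta)|a|^2\le(1+2\theta)|b|^2+(1+4/\theta)\Delta_n(h).$$

For $\theta\le1/4$ this implies (8). ∎

**Proof of Corollary 1.** The inclusion $\widehat\mu(x)\in\mathcal C(x)$ follows from convexity. By Bayes' rule, (7) holds with $\mu_t^*=\mu^\pi(x_t)$. Hence (15) holds, and integrating it gives $\mathbb E\log\Phi_n^*\le1$.

A Gram matrix of vectors in $\mathcal H_{\mathcal Y}\oplus\mathcal H_{\mathcal X}$ is the sum of the Gram matrices of their components. By (2), $\gamma_n(\lambda)\le\gamma_n^{\mathcal Y}+\gamma_n^{\mathcal X}$. Also $\operatorname{osc}((h,g))\le\operatorname{osc}(h)+2\|g\|_\infty$. Lemma 1(b) at the query $(h,g)$ therefore bounds

$$\mathbb E\sum_{t\le n}\beta(y_t)\Big[\big(h(y_t)-\langle h,\mu_t(x_t)\rangle\big)^2-\big(h(y_t)-\langle h,\nu_j(x_t)\rangle-g(x_t)\big)^2\Big]$$

by $\bar\beta n$ times the sum of the last two terms in the corollary.

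The map $\mu_t(\cdot)$ depends only on the first $t-1$ pairs. Changing measure to the prior $\pi$ and cancelling the conditional variance of $h(Y)$, the displayed expectation equals

$$\bar\beta\sum_{t\le n}\Big[\mathbb E\|\langle h,\mu_t-\mu^\pi\rangle\|_\pi^2-\|\langle h,\nu_j-\mu^\pi\rangle+g\|_\pi^2\Big].$$

Dividing by $\bar\beta n$ and applying Jensen's inequality to the average $\widehat\mu$ completes the proof. ∎
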